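# On the Number of Auxiliary Variables in Smooth Forms of the Constraints Infeasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\ell_1$ violation of $m$ inequalities in $n$ unknowns can be minimized as a smooth program by adding one variable per inequality. Chin's trust region method avoids this cost by using a smooth problem with no added variables, but that problem is not equivalent to the original one. We prove lower bounds on the number of variables that an exact replacement needs.

The main result is that for every $\varepsilon\in(0,1)$ there is an $\eta>0$ such that, for all large $n$, some system of at most $n^4$ linear inequalities needs more than $n^{2-\varepsilon}$ added variables unless more than $2^{n^\eta}$ constraints are used. The usual facet count cannot give more than $n$ once $m$ constraints are allowed. We also find the exact trade-off between variables and constraints when the gradients are linearly independent. Finally, for linear inequalities in general position with $n\ge2$, a linear reformulation needs $m$ added variables if its quadratic subproblems always have unique solutions and unique multipliers.

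**Keywords** nonlinear programming, feasibility restoration phase, elastic variables, extended formulations, lower bounds.

## 1 Introduction

We consider a system of continuously differentiable inequalities

$$c_i(\mathbf x)\le0,\quad i=1,2,\dots,m,\qquad \mathbf x\in\mathbb R^n, \tag{1.1}$$

such as arises in the restoration phase of a filter method. A common way of seeking a solution, or evidence that none is nearby, is to solve

$$H\ \Big\{\ \underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\quad h(\mathbf x)=\sum_{i=1}^m\max\{0,c_i(\mathbf x)\}.$$

The S$\ell_1$QP method (see Fletcher [7]) linearizes the $c_i$ inside $h$ and adds a quadratic term. Its subproblem becomes an ordinary QP when each maximum is replaced by an auxiliary, or elastic, variable.

Chin [3] regards this enlargement as too expensive for large systems. Building on Fletcher and Leyffer [8], he works with

$$P\ \Big\{\ \underset{\mathbf x\in\mathbb R^n}{\text{minimize}}\quad\sum_{i\in\mathcal V}c_i(\mathbf x)\quad\text{subject to}\quad c_i(\mathbf x)\le0,\ i\notin\mathcal V,$$

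where $\mathcal V$ indexes the constraints violated at the current point. It is asserted in [3] that $H$ and $P$ have the same local solutions, which would give an exact smooth form of $H$ with no auxiliary variables. The assertion fails for $c_1(x)=2-2x$ and $c_2(x)=x$. Here $x=0$ solves $P$, whereas $h(x)=2-x$ on $[0,1]$. We ask how few variables suffice to restore the equivalence.

There is real room for savings. A group of constraints can share one variable at the price of more inequalities. Moreover, the violation of the $n(n-1)$ constraints $x_i-x_j\le0$ can be written with only $O(n\log n)$ variables and inequalities, by dualizing Goemans' formulation of the permutahedron [9]. One might therefore hope that a number of variables nearly linear in $n$ always suffices when $m$ is polynomial in $n$.

The closest earlier work that we know is by Conforti, Di Summa and Faenza [4], who bound the number of auxiliary variables in extended formulations by counting facets. In our setting their argument says that $k$ variables and $N$ inequalities produce at most $(N+1)^k$ linear pieces. This gives the right order of $k$ when the gradients are independent. However, a linearized violation function has at most $(m+1)^n$ pieces, so for $N\ge m$ the argument never yields more than $k\ge n$. It says little about the case $m\gg n$, where elastic variables cost most.

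We prove three results, with the terms defined in Section 2.

- For linearly independent gradients, Theorem 1 gives the least $N$ exactly for every $k\le m$. This removes the constant factor lost in facet counting. At $k=m$ it corresponds to the known bound $2m$ for the cube (see Fiorini, Kaibel, Pashkovich and Theis [6]).
- Theorem 2, the main result, gives systems with $m\le n^4$ for which $N\le2^{n^\eta}$ forces $k>n^{2-\varepsilon}$. For linear reformulations this holds on an open set of systems.
- Theorem 3 shows that for linear constraints in general position and $n\ge2$, a linear reformulation with unique solutions and multipliers has $k\ge m$, whatever $N$ is. Kaibel and Walter [11] studied the related effect of nondegeneracy on the number of inequalities for combinatorial polytopes.

The proofs use a sparse version of Yannakakis' factorization [15]. The example in Theorem 2 is built from the nearly orthogonal vectors of Alon and Szegedy [1]. Balla [2] has applied vectors of this kind to the number of inequalities in extended formulations. The count in Lemma 4 is in the spirit of the coding argument of Paturi, Pudlák and Zane [13].

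Throughout, $k$ is the number of auxiliary variables and $N$ is the number of inequalities in a reformulation, simple bounds included. The index $i$ refers to the original constraints and $j$ to those of the reformulation, which we call *rows*.

## 2 Description of the Reformulations

Fix a point $\bar{\mathbf x}$, let $\mathcal E=\{i:c_i(\bar{\mathbf x})=0\}$, and write $\mathbf a_i=\nabla c_i(\bar{\mathbf x})$ and $\mathbf g=\sum_{i\in\mathcal V}\mathbf a_i$. Then $\bar{\mathbf x}$ is stationary for $H$ if and only if

$$-\mathbf g\in Z=\Big\{\sum_{i\in\mathcal E}\theta_i\mathbf a_i:0\le\theta_i\le1\Big\}.$$

As in Problem $P$, we leave the violated constraints in the objective, where to first order they contribute $\mathbf g^T\mathbf x$. The remaining constraints may be rewritten in any way. A *smooth form at* $\bar{\mathbf x}$ consists of differentiable functions $f,\psi_1,\dots,\psi_N$ on $\mathbb R^{n+k}$ and a vector $\bar{\mathbf r}\in\mathbb R^k$ with the following property. For every $\mathbf g\in\mathbb R^n$, the pair $(\bar{\mathbf x},\bar{\mathbf r})$ is a KKT point of

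$$\underset{\mathbf x,\mathbf r}{\text{minimize}}\quad\mathbf g^T\mathbf x+f(\mathbf x,\mathbf r)\quad\text{subject to}\quad\psi_j(\mathbf x,\mathbf r)\le0,\ j=1,\dots,N,$$

if and only if $-\mathbf g\in Z$. Neither convexity nor a constraint qualification is required. Problem $P$ has this shape with $k=0$ and $f=0$, but it replaces $Z$ by the cone that $Z$ generates.

The corresponding notion for subproblems concerns a function

$$l(\mathbf d)=\sum_i\max\{0,\gamma_i+\mathbf a_i^T\mathbf d\}. \tag{2.1}$$

An *LP form* of $l$ is a representation

$$l(\mathbf d)=\min_{\mathbf r\in\mathbb R^k}\{p_0+\mathbf p^T\mathbf d+\mathbf q^T\mathbf r:\mathbf A\mathbf d+\mathbf B\mathbf r\le\mathbf b\}\quad\text{for all }\mathbf d\in\mathbb R^n, \tag{2.2}$$

with $N$ rows. Its coefficients may depend on the $\gamma_i$ and $\mathbf a_i$ arbitrarily. Equations need not be considered, since they can be used to eliminate components of $\mathbf r$. The *elastic form* minimizes $\sum_i r_i$ subject to $r_i\ge0$ and $r_i\ge\gamma_i+\mathbf a_i^T\mathbf d$. We denote the dual feasible set of (2.2) by

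$$\Lambda=\{\boldsymbol\lambda\ge\mathbf 0:\mathbf q+\mathbf B^T\boldsymbol\lambda=\mathbf 0\}.$$

The first lemma connects the two notions.

**Lemma 1** *There is a smooth form at $\bar{\mathbf x}$ with $k$ auxiliary variables and at most $N$ rows if and only if $l(\mathbf d)=\sum_{i\in\mathcal E}\max\{0,\mathbf a_i^T\mathbf d\}$ has an LP form with $k$ auxiliary variables and at most $N$ rows.*

**Proof** Given a smooth form, let $(\mathbf p,\mathbf q)$ be the gradient of $f$ at $(\bar{\mathbf x},\bar{\mathbf r})$, and let the rows of $(\mathbf A,\mathbf B)$ be the gradients of the $\psi_j$ active there. The defining property says that $Z=\{\mathbf p+\mathbf A^T\boldsymbol\lambda:\boldsymbol\lambda\in\Lambda\}$. Since $l$ is the support function of $Z$, LP duality gives

$$l(\mathbf d)=\mathbf p^T\mathbf d+\max_{\boldsymbol\lambda\in\Lambda}\boldsymbol\lambda^T\mathbf A\mathbf d=\min_{\mathbf r}\{\mathbf p^T\mathbf d+\mathbf q^T\mathbf r:\mathbf A\mathbf d+\mathbf B\mathbf r\le\mathbf 0\}.$$

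Conversely, given (2.2), put $\mathbf d=\mathbf x-\bar{\mathbf x}$ and let $\bar{\mathbf r}$ be optimal at $\mathbf d=\mathbf 0$. The KKT points of a linear program are its solutions. Hence $(\bar{\mathbf x},\bar{\mathbf r})$ is a KKT point exactly when $\mathbf 0$ minimizes $\mathbf g^T\mathbf d+l(\mathbf d)$, that is, when $-\mathbf g\in Z$. *q.e.d*

The argument for the converse also applies to any convex QP in $(\mathbf d,\mathbf r)$ whose minimum over $\mathbf r$ equals $l(\mathbf d)+\frac12\mathbf d^T\mathbf W\mathbf d$ near $\mathbf d=\mathbf 0$, with $l$ as in the lemma. Such a QP is therefore a smooth form, even if it has quadratic terms in $\mathbf r$ or is valid only inside a trust region.

## 3 Lower Bounds

We work under the following assumptions.

**Standard Assumptions**

(**A1**) The constraints are affine, $c_i(\mathbf d)=\gamma_i+\mathbf a_i^T\mathbf d$ for $i=1,\dots,m$, and $l$ is given by (2.1).

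(**A2**) An LP form (2.2) of $l$ is given. For each $\mathbf d$ an optimal $\mathbf r(\mathbf d)$ is fixed, with slack vector $\mathbf s(\mathbf d)=\mathbf b-\mathbf A\mathbf d-\mathbf B\mathbf r(\mathbf d)\ge\mathbf 0$.

**Remark** By Lemma 1, a bound proved with all $\gamma_i=0$ holds for the smooth forms of every nonlinear system whose active gradients at $\bar{\mathbf x}$ are $\mathbf a_1,\dots,\mathbf a_m$.

We call $S\subseteq\{1,\dots,m\}$ a *pattern* if the open set

$$C_S=\{\mathbf d:c_i(\mathbf d)>0\text{ for }i\in S,\ c_i(\mathbf d)<0\text{ for }i\notin S\}$$

is nonempty. On $C_S$ the function $l$ equals $l_S=\sum_{i\in S}c_i$, the objective of Problem $P$. In general they differ by the *gap*

$$\delta_S(\mathbf d)=l(\mathbf d)-l_S(\mathbf d)=\sum_{i\in S}\max\{0,-c_i(\mathbf d)\}+\sum_{i\notin S}\max\{0,c_i(\mathbf d)\}. \tag{3.1}$$

**Lemma 2** *Under the standard assumptions, for every pattern $S$ there is a $\boldsymbol\lambda^S\in\Lambda$ with at most $k$ positive components such that*

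$$\delta_S(\mathbf d)=\sum_{j=1}^N\lambda_j^Ss_j(\mathbf d)\quad\text{for all }\mathbf d. \tag{3.2}$$

**Proof** For $\boldsymbol\lambda\in\Lambda$ define the affine function $\phi_{\boldsymbol\lambda}(\mathbf d)=p_0+\mathbf p^T\mathbf d+\boldsymbol\lambda^T(\mathbf A\mathbf d-\mathbf b)$. From $\mathbf q=-\mathbf B^T\boldsymbol\lambda$ we obtain

$$l(\mathbf d)-\phi_{\boldsymbol\lambda}(\mathbf d)=\boldsymbol\lambda^T\mathbf s(\mathbf d)\ge0. \tag{3.3}$$

Take $\mathbf d^0\in C_S$ and let $\boldsymbol\lambda^S$ be a basic optimal dual solution of (2.2) at $\mathbf d^0$. It has at most $k$ positive components, because $\Lambda$ is defined by $k$ equations. Near $\mathbf d^0$ we have $\phi_{\boldsymbol\lambda^S}\le l=l_S$, with equality at $\mathbf d^0$. Both functions are affine, so $\phi_{\boldsymbol\lambda^S}=l_S$, and (3.3) gives (3.2). *q.e.d*

We say that $S$ *uses* row $j$ if $\lambda_j^S>0$, and that row $j$ *detects* $\mathbf d$ if $s_j(\mathbf d)>0$. By (3.2),

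$$\delta_S(\mathbf d)>0\iff\text{some row used by }S\text{ detects }\mathbf d. \tag{3.4}$$

This already settles the case of a Jacobian with full row rank.

**Theorem 1** *Let (A1) hold with $m\ge1$ and $\mathbf a_1,\dots,\mathbf a_m$ linearly independent. Then no LP form has $k=0$. For $1\le k\le m$, write $m=\kappa k+\tau$ with integers $\kappa$ and $0\le\tau<k$. The least number of rows in an LP form with $k$ auxiliary variables is exactly $(k+\tau)2^\kappa$. The same holds for smooth forms at a point with $m$ linearly independent active gradients.*

**Proof** For the upper bound, divide the constraints into $k-\tau$ blocks of size $\kappa$ and $\tau$ blocks of size $\kappa+1$. Give each block one variable $r$, impose $r\ge\sum_{i\in T}c_i(\mathbf d)$ for every subset $T$ of the block, and minimize the sum of these variables. This takes $(k-\tau)2^\kappa+\tau2^{\kappa+1}=(k+\tau)2^\kappa$ rows.

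For the lower bound, independence implies that all $2^m$ sets $S$ are patterns. It also provides points $\mathbf d^{i,\pm}$ at which $c_i=\pm1$ and all other constraints vanish. By (3.1), $\delta_S(\mathbf d^{i,+})>0$ exactly when $i\notin S$, and $\delta_S(\mathbf d^{i,-})>0$ exactly when $i\in S$.

Let row $j$ detect $m_j$ of these $2m$ points. If the row is used at all, then by (3.4) it prescribes the membership of $m_j$ distinct indices in every pattern using it. Hence at most $2^{m-m_j}$ patterns use it.

Each $S$ has a positive gap at $m$ of the points, so the numbers $m_j$ of the rows it uses sum to at least $m$. In particular $k\ge1$. Now $2^{m_j}\ge2^\kappa(m_j-\kappa+1)$, since $2^z\ge1+z$ for every integer $z$. As $\kappa\ge1$ and $S$ uses at most $k$ rows,

$$\sum_{j\text{ used by }S}2^{m_j}\ge2^\kappa\big(m-k(\kappa-1)\big)=(k+\tau)2^\kappa.$$

Summing over $S$, each row contributes at most $2^m$ to the left side, so $N\ge(k+\tau)2^\kappa$. The last statement follows from Lemma 1. *q.e.d*

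We now turn to overdetermined systems, for which we need two published results.

(i) (Alon and Szegedy [1]) There is a constant $\delta_0>0$ such that, for all positive integers $t$ and $R$, there is a set of at least $R^{\delta_0\log_2(t+2)/\log_2\log_2(t+2)}$ nonzero vectors in $\mathbb R^R$ in which any $t+1$ members include an orthogonal pair.

(ii) (Erdős and Szekeres [5]) A graph with at least $\binom{t+\nu-1}{t}$ vertices has a clique of size $t+1$ or an independent set of size $\nu$. In particular $\nu^t$ vertices suffice.

Let $\Omega=\{0,1,\dots,\mu-1\}$, and let $\mathbf w_y\in\mathbb R^R$, $y\in\Omega$, be nonzero vectors among any $t+1$ of which two are orthogonal. Put

$$\omega(y,y')=(\mathbf w_y^T\mathbf w_{y'})^2,\qquad\Gamma(y)=\{y'\ne y:\omega(y,y')>0\}.$$

The constraints will be indexed by $(y,z,\alpha,\beta)\in\Omega^4$. We think of $y$ as a left site carrying the label $\alpha$, and of $z$ as a right site carrying the label $\beta$. Let $\mathcal F$ be the span of the functions on $\Omega^4$ given by

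$$F_{\hat y,\hat z,\hat\alpha,\hat\beta}(y,z,\alpha,\beta)=\big(2(y-\hat y)^2-1\big)\,\omega(\hat y,y)\,\omega(\hat z,z)\,\omega(\hat\alpha,\alpha)\,\omega(\hat\beta,\beta),$$

where $(\hat y,\hat z,\hat\alpha,\hat\beta)\in\Omega^4$. Let $L$ be the largest absolute value taken by these spanning functions. The first factor is a quadratic in $y$, and each other factor lies in a fixed space of dimension at most $R^2$. Hence $\dim\mathcal F\le3R^8$.

A point $\mathbf d$ consists of functions $\Phi_0,\dots,\Phi_{\mu-1}\in\mathcal F$ and real univariate polynomials $U_y$, $V_z$ ($y,z\in\Omega$) of degree at most two. These points form a vector space of dimension at most $\mu(3R^8+6)$. On it we define the $\mu^4$ linear constraint functions

$$c_{(y,z,\alpha,\beta)}(\mathbf d)=\Phi_{z-y}(y,z,\alpha,\beta)-U_y(\alpha)-V_z(\beta), \tag{3.5}$$

where the subscript $z-y$ is read modulo $\mu$.

A *labelling* is a pair $(u,v)\in\Omega^\mu\times\Omega^\mu$, assigning a label to each left and each right site. It determines the set

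$$S(u,v)=\{(y,z,u_y,v_z):y,z\in\Omega\}.$$

For a labelling and sites $\hat y,\hat z$, we define the *test point* $\mathbf d(u,v,\hat y,\hat z)$ by

$$\begin{aligned}\Phi_{\hat z-\hat y}&=F_{\hat y,\hat z,u_{\hat y},v_{\hat z}},\\ U_y(\alpha)&=L(\alpha-u_y)^2\quad\text{for }y\in\Gamma(\hat y),\\ V_z(\beta)&=L(\beta-v_z)^2\quad\text{for }z\in\Gamma(\hat z),\end{aligned}$$

with all other components zero. The next lemma shows that once the labels on $\Gamma(\hat y)$ and $\Gamma(\hat z)$ are held fixed, the gap at this point depends on only two labels.

**Lemma 3** *For the system (3.5), every $S(u,v)$ is a pattern. If $u'$ agrees with $u$ on $\Gamma(\hat y)$ and $v'$ agrees with $v$ on $\Gamma(\hat z)$, then*

$$\delta_{S(u',v')}\big(\mathbf d(u,v,\hat y,\hat z)\big)=\omega(\hat y,\hat y)\,\omega(\hat z,\hat z)\,\omega(u_{\hat y},u'_{\hat y})\,\omega(v_{\hat z},v'_{\hat z}). \tag{3.6}$$

**Proof** Take every $\Phi$ component to be zero, $U_y(\alpha)=(\alpha-u_y)^2-\frac14$ and $V_z(\beta)=(\beta-v_z)^2-\frac14$. Then (3.5) equals $\frac12$ on $S(u,v)$ and is at most $-\frac12$ elsewhere. So $S(u,v)$ is a pattern.

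To prove (3.6) we evaluate the terms of (3.1) at the test point, in three cases.

(a) Let $(y,z)=(\hat y,\hat z)$. Then $U_y=V_z=0$ and

$$c_{(y,z,\alpha,\beta)}=-\omega(\hat y,\hat y)\,\omega(\hat z,\hat z)\,\omega(u_{\hat y},\alpha)\,\omega(v_{\hat z},\beta)\le0.$$

Only the index belonging to $S(u',v')$ contributes, and it contributes the right side of (3.6).

For $(y,z)\ne(\hat y,\hat z)$, the first term of (3.5) vanishes unless $z-y\equiv\hat z-\hat y$. That congruence forces both $y\ne\hat y$ and $z\ne\hat z$. The first term therefore lies in $[0,L]$, and it can be positive only if $y\in\Gamma(\hat y)$ and $z\in\Gamma(\hat z)$.

(b) Let $(y,z)\ne(\hat y,\hat z)$ and $(\alpha,\beta)=(u'_y,v'_z)$. Either $U_y=0$ or $u'_y=u_y$, so $U_y(\alpha)=0$. Likewise $V_z(\beta)=0$. The constraint is nonnegative and its index is in $S(u',v')$, so it contributes nothing.

(c) Let $(y,z)\ne(\hat y,\hat z)$ and $(\alpha,\beta)\ne(u'_y,v'_z)$. If the first term of (3.5) is zero, the constraint is nonpositive. Otherwise $y\in\Gamma(\hat y)$ and $z\in\Gamma(\hat z)$, so $(\alpha,\beta)\ne(u_y,v_z)$ and $U_y(\alpha)+V_z(\beta)\ge L$. The constraint is again nonpositive. Its index is not in $S(u',v')$, so it contributes nothing. *q.e.d*

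We next show that the gaps at the test points have no decomposition that is both short and sparse.

**Lemma 4** *For the system (3.5), suppose that nonnegative numbers $\lambda_j^S$ and $s_j(\mathbf d)$, $j=1,\dots,N$, satisfy (3.2) for all $S=S(u,v)$ and all test points $\mathbf d$, and that each such $S$ uses at most $k$ rows. If $\nu$ is a positive integer with $k\le\mu^2/\nu^{2t}$, then*

$$N\ge\frac{\nu!}{2t^\nu}.$$

**Proof** Fix a labelling $(u,v)$. By (3.6), $S(u,v)$ has a positive gap at $\mathbf d(u,v,y,z)$ for all $\mu^2$ pairs $(y,z)$. By (3.4), some row $j$ used by $S(u,v)$ detects this point for at least $\mu^2/k\ge\nu^{2t}$ pairs.

These pairs involve at least $\nu^t$ left sites or at least $\nu^t$ right sites. Apply (ii) to the graph joining sites whose vectors are not orthogonal. It yields a set $I$ of $\nu$ of these sites, all on one side, with pairwise orthogonal vectors. Choose one such triple $(j,I,\text{side})$ and call it the *type* of $(u,v)$. There are at most $2N\binom\mu\nu$ types.

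We count the labellings of type $(j,I,\text{left})$; the right side is treated in the same way. Fix $v$ and the labels $u_y$ for $y\notin I$, which can be done in $\mu^{2\mu-\nu}$ ways. Let $(u,v)$ and $(u',v)$ be two completions of this type, and let $y\in I$.

Row $j$ detects $\mathbf d(u,v,y,z)$ for some $z$, and it is used by $S(u',v)$. So $S(u',v)$ has a positive gap at that point. Since $\Gamma(y)\cap I=\emptyset$, the labellings agree on $\Gamma(y)$, and (3.6) gives $\omega(u_y,u'_y)>0$.

Thus the labels that occur at $y$ in completions of this type have pairwise non-orthogonal vectors, so there are at most $t$ of them. Hence there are at most $t^\nu$ such completions. Counting all labellings by type,

$$\mu^{2\mu}\le2N\binom\mu\nu\mu^{2\mu-\nu}t^\nu\le\frac{2Nt^\nu}{\nu!}\,\mu^{2\mu}.$$

*q.e.d*

We can now prove the main result.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there is an $\eta>0$ such that, for all sufficiently large $n$, there is a system $\mathbf a_i^T\mathbf d\le0$ of $m\le n^4$ inequalities in $\mathbb R^n$ with the following properties.*

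*(a) Every LP form with $N\le2^{n^\eta}$ has $k>n^{2-\varepsilon}$. This remains true for every affine system whose coefficients $(\gamma_i,\mathbf a_i)$ are sufficiently close to those of the given system.*

*(b) Every smooth form with $N\le2^{n^\eta}$, at a point whose active gradients are $\mathbf a_1,\dots,\mathbf a_m$, has $k>n^{2-\varepsilon}$.*

**Proof** Choose $t$ so that the exponent in (i) is at least $40/\varepsilon$, and set

$$\eta=\frac{\varepsilon}{4t},\qquad R=\lceil n^{\varepsilon/40}\rceil,\qquad\mu=\lceil n^{1-\varepsilon/4}\rceil,\qquad\nu=\lfloor n^\eta\rfloor.$$

Then (i) supplies at least $n\ge\mu$ vectors. The system (3.5) has $\mu^4\le n^4$ constraints and $O(n^{1-\varepsilon/20})$ variables. For large $n$ we add unused variables to reach exactly $n$. Also, for large $n$,

$$\frac{\mu^2}{\nu^{2t}}\ge n^{2-\varepsilon},\qquad\frac{\nu!}{2t^\nu}\ge\frac12\Big(\frac{\nu}{\mathrm et}\Big)^\nu>2^{\nu+1}>2^{n^\eta}. \tag{3.7}$$

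Suppose that (a) fails. Then some sequence of affine systems, possibly constant, converges to (3.5), and each member has an LP form with $k\le n^{2-\varepsilon}$ and $N\le2^{n^\eta}$. Passing to a subsequence, we may take $k$ and $N$ constant. Patterns are defined by strict inequalities, so we may also assume that every $S(u,v)$ is a pattern of every member.

Let $X$ be the finite set of test points of (3.5). Lemma 2 gives (3.2) on $X$ for each member. If $s_j$ vanishes on $X$, replace every $\lambda_j^S$ by zero. Otherwise scale $s_j$ so that its maximum on $X$ is one, and scale the $\lambda_j^S$ inversely. Then $\lambda_j^S\le\max_X\delta_S$, so all these numbers are bounded along the sequence.

The gaps depend continuously on the coefficients. A subsequential limit therefore satisfies the hypotheses of Lemma 4, since the property of having at most $k$ positive components survives in the limit. Lemma 4 and (3.7) give $N>2^{n^\eta}$, a contradiction. This proves (a), and (b) follows from Lemma 1. *q.e.d*

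Because (a) holds on an open set, the bound also applies to systems with rational coefficients in general position.

The convergence analysis in [3] relies on the strict Mangasarian–Fromovitz constraint qualification, which at a KKT point is equivalent to uniqueness of the multipliers (see Kyparisis [12]). Our last result shows what it costs to require this of the subproblems, together with uniqueness of their solutions.

**Supplementary Assumptions**

(**A3**) We have $n\ge2$ and $m\ge2$. Any two of the vectors $\mathbf a_i$ are linearly independent, and so are any three of the affine functions $c_i$.

(**A4**) For every $\mathbf g\in\mathbb R^n$, the subproblem

$$\underset{\mathbf d,\mathbf r}{\text{minimize}}\quad\mathbf g^T\mathbf d+\tfrac12\mathbf d^T\mathbf d+\mathbf p^T\mathbf d+\mathbf q^T\mathbf r\quad\text{subject to}\quad\mathbf A\mathbf d+\mathbf B\mathbf r\le\mathbf b \tag{3.8}$$

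has a unique solution and a unique multiplier vector.

**Theorem 3** *Under the standard and supplementary assumptions, $k\ge m$, regardless of $N$.*

**Proof** Let $\Lambda(\mathbf d)$ be the set of optimal dual solutions of (2.2), and let $T(\mathbf d)=\{j:s_j(\mathbf d)=0\}$. By (3.3), $\Lambda(\mathbf d)$ consists of the members of $\Lambda$ supported in $T(\mathbf d)$, and $\pi(\boldsymbol\lambda)=\mathbf p+\mathbf A^T\boldsymbol\lambda$ maps it into the subdifferential $\partial l(\mathbf d)$.

For $\boldsymbol\xi\in\partial l(\mathbf d)$, put $\mathbf g=-\boldsymbol\xi-\mathbf d$. The solutions of (3.8) are then the pairs $(\mathbf d,\mathbf r)$ with $\mathbf r$ optimal in (2.2). Its multipliers are the $\boldsymbol\lambda\in\Lambda(\mathbf d)$ with $\pi(\boldsymbol\lambda)=\boldsymbol\xi$. By (A4), $\mathbf r(\mathbf d)$ is unique and $\pi$ is an affine bijection from $\Lambda(\mathbf d)$ onto $\partial l(\mathbf d)$.

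A unique solution of a linear program is a vertex, so the rows of $\mathbf B$ indexed by $T(\mathbf d)$ have rank $k$. A solvable linear program has a strictly complementary pair of solutions (Goldman and Tucker [10]), so some member of $\Lambda(\mathbf d)$ is positive on all of $T(\mathbf d)$. Hence $\dim\Lambda(\mathbf d)=|T(\mathbf d)|-k$, that is,

$$|T(\mathbf d)|=k+\dim\partial l(\mathbf d). \tag{3.9}$$

By (A3), a generic two-dimensional affine plane meets the hyperplanes $c_i=0$ in $m$ lines, no two parallel and no three concurrent. We identify the regions of this plane with their patterns. For $\mathbf d$ in the closure of region $S$, the vector $\boldsymbol\lambda^S$ of Lemma 2 is the member of $\Lambda(\mathbf d)$ that $\pi$ maps to $\nabla l_S$.

By (3.9), each region uses exactly $k$ rows. Suppose regions $S$ and $S\cup\{i\}$ share an edge on line $i$. At an interior point of that edge, $\Lambda(\mathbf d)$ is the segment between their multipliers, so by (3.9) they use $k+1$ rows together. Therefore exactly one row is used by $S$ and not by $S\cup\{i\}$. We call it the *leaving row* of the edge.

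At the crossing $\mathbf d$ of lines $i$ and $i'$, the set $\partial l(\mathbf d)$ is a parallelogram, and hence so is $\Lambda(\mathbf d)$. If $S$ is the adjacent region containing neither index, then

$$\boldsymbol\lambda^{S\cup\{i'\}}-\boldsymbol\lambda^S=\boldsymbol\lambda^{S\cup\{i,i'\}}-\boldsymbol\lambda^{S\cup\{i\}}. \tag{3.10}$$

Applying (3.10) at successive crossings shows that the jump of the multiplier vector across a line is the same along the whole line.

The side of $\Lambda(\mathbf d)$ joining $\boldsymbol\lambda^{S\cup\{i\}}$ to $\boldsymbol\lambda^{S\cup\{i,i'\}}$ is a facet. Some component $\lambda_j$ therefore vanishes on this side without vanishing on all of $\Lambda(\mathbf d)$. By (3.10),

$$\lambda_j^S=\lambda_j^{S\cup\{i'\}}>0,\qquad\lambda_j^{S\cup\{i\}}=\lambda_j^{S\cup\{i,i'\}}=0.$$

So $j$ is the leaving row of both edges of line $i$ that end at $\mathbf d$, and its multiplier has zero jump across line $i'$.

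It follows that all edges of line $i$ have the same leaving row. Every other line crosses line $i$, so the multiplier of this row jumps only across line $i$. The row is therefore used by precisely the regions in the half-plane $c_i<0$. The same argument with the two sides exchanged gives a row used by precisely the regions in $c_i>0$.

These $2m$ half-planes are distinct, so the rows are distinct. Each region lies in $m$ of the half-planes and uses only $k$ rows. Hence $k\ge m$. *q.e.d*

The bound is attained: the elastic form satisfies (A4) whenever the active gradients are linearly independent at every point. Assumption (A4) cannot be dropped, since for $n=2$ the inequalities $r\ge l_S(\mathbf d)$, one for each pattern, give an LP form with $k=1$ and $N=O(m^2)$.

## 4 Conclusion

Problem $P$ cannot in general be made exact by adding a few variables. If the number of rows is polynomial in $m$ and $n$, the worst case needs more than $n^{2-\varepsilon}$ auxiliary variables. For independent gradients, dividing the constraints into nearly equal blocks is optimal. For linear constraints in general position with $n\ge2$, the elastic form has the fewest variables among LP forms satisfying (A4).

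These results concern one exact reformulation that serves for every contribution $\mathbf g$ of the violated constraints. They do not bound the work of a method that adapts its subproblem to $\mathbf g$ or solves several subproblems in turn. Nor do they cover approximation: by a theorem of Talagrand [14], $\sum_i|\mathbf a_i^T\mathbf d|$ can be approximated within any fixed factor greater than one by a sum of $O(n\log n)$ such terms.

In terms of $m$, Theorem 2 gives about $\sqrt m$ variables, while the block construction with polynomially many rows uses $O(m/\log m)$. We have not closed this gap. In particular, we do not know whether some fixed power of $n$ always suffices when the number of rows is polynomial in $m$.
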